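# The Cost of Unequal Storage in Uncoded Distributed Cache Systems with Zipf Parameter Above One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a cluster of $m$ caches of unequal sizes that serves a batch of requests, one request per cache, and fetches the rest from a central server. For uncoded policies, integer cache sizes, at least $m$ files and Zipf popularity with parameter $\beta>1$, we bound the optimal server rate from above and below for every storage profile. Both bounds are given by the same explicit expression, up to constants and a factor $1\pm\epsilon$ in memory. With $\Theta(m)$ files and finitely many classes of caches, this determines the order of the rate up to an additive constant, outside an explicit set of critical parameters. As a consequence, we show that an earlier guarantee, that $m^{2-\beta+\delta}$ large caches perform as well as equal caches, can fail by a polynomial factor when the memory holds between one and two copies of the catalog.

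## I. Introduction

Video services place clusters of caches near their users to reduce traffic from a central server. A cache can store few files and serve few users at once, so the traffic depends on how memory is divided among the caches as well as on its total.

Reddy, Moharir and Karamchandani [1] studied this dependence for $m$ caches, $n$ files and cumulative memory $M$. For Zipf parameter $\beta>1$, they state that a system whose $m^{2-\beta+\delta}$ largest caches have equal size performs, in order, as well as a homogeneous one. They also state that its rate is $O(1)$ once $M\ge(1+\epsilon)n$, and they give a condition under which heterogeneity is harmful. We ask for the optimal rate of an arbitrary storage profile. The answer shows when fewer large caches suffice, and it shows that the first two statements need correction.

The rate turns out to be governed by *pairs* of cache sizes. A file with $\lambda\ll1$ expected requests needs its $l$-th copy with probability about $\lambda^l$. If the $l$-th copies of $n$ such files lie in caches of size $h$, two files compete for a cache about $nh\lambda^{2l}$ times per batch. If the next copies lie in caches of size $h'$, only about $n/h'$ caches are available to resolve these conflicts. This suggests the constraint $hh'\lambda^{2l}\lesssim1$. A file with one copy in a relatively large cache should therefore have its next copy in a relatively small one.

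The model was introduced for equal caches in [2] and extended in [3]. A related model with unicast service appears in [4]. The lower bounds for $\beta>1$ in [1]–[3] count stored files or expected requests, and do not capture the conflicts above. Unequal sizes have also been studied in coded caching [5], [6], where users are attached to caches in advance. Our policy uses ideas from cuckoo hashing [7], multilevel hash tables [8] and hashing with a stash [9]. Its analysis uses peeling [10] and stopping sets [11] from coding theory. The treatment of the most popular files follows [2].

### A. Contributions

All results are for uncoded policies, integer cache sizes, $n\ge m$ and $\beta>1$. Rates are determined up to an additive constant.

1. We prove a lower bound for every storage profile, valid even if files are split (Theorem 1). We give a whole-file policy whose rate is bounded by the same expression, with different constants and $1+\epsilon$ in place of $1-\epsilon$ (Theorem 2).
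2. For $n=\Theta(m)$ and finitely many classes of caches with non-critical parameters, we obtain the exact order of the rate (Corollaries 1 and 2).
3. We give counterexamples to Theorem 4 and Corollary 3 of [1]. For $1<\beta<2$, we prove that the conclusion of that corollary does hold when $M/n$ tends to a positive non-integer outside $(1,2)$ (Corollary 3).

## II. Setting

We use the model of [1]. A central server holds $n$ files of unit size. The $m$ caches are filled before the requests are known.

### A. Storage Model

Cache $j$ has $k_j$ slots of unit size, where $k_1\ge\dots\ge k_m\ge1$ are integers, and $M=\sum_jk_j$. A cache may store any bits of any files, without coding. We describe the profile by its *truncated memory*
$$V(h)=\sum_{j=1}^m\min\{k_j,h\},\qquad h>0.$$

### B. Request Model

Each of $\widetilde m=\rho m$ users independently requests File $i$ with probability $p_i=p_1i^{-\beta}$. Let $b_i$ be the number of requests for File $i$, and let $\lambda_i=\widetilde mp_i$ be its mean.

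### C. Service Model

After the requests are revealed, each cache is assigned to at most one user. A user may be assigned several caches. Every requested bit that a user cannot obtain from its caches is sent by the server. One transmission of a bit reaches all users.

### D. Goal

The rate is the amount of data sent by the server. We write $\mathbb E[R^*]$ for the minimum expected rate over all such policies.

## III. Main Results and Discussion

**Assumption 1.** The system is as in Section II, with $n\ge m$. The parameters $\beta>1$ and $0<\rho\le1$ are fixed.

### A. Lower Bound

A *test* is a triple $(x,l,y)$, where $x$ and $l$ are integers with $m\le x\le n$ and $l\ge1$, and $y\in[0,1]$. Its *cost* is $x\lambda_x^{l+y}$. Given $\theta,\eta>0$, the profile *fails* the test if
$$V\big(\theta\lambda_x^{-(l-y)}\big)+V\big(\theta\lambda_x^{-(l+y)}\big)<2\eta\,lx. \tag{1}$$
The test asks whether there is room for $l$ copies of the $x$ most popular files, on average over two truncation levels whose product is of order $\lambda_x^{-2l}$.

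Let $\Phi(\theta,\eta)$ be the supremum of $1$ and the costs of all failed tests.

**Theorem 1.** Under Assumption 1, for every $\epsilon\in(0,1)$ there are $\theta_1,c>0$, depending only on $\beta,\rho,\epsilon$, such that every profile satisfies
$$1+\mathbb E[R^*]\ge c\,\Phi(\theta_1,1-\epsilon).$$

Tests with $(l,y)=(1,0)$ are cut-set bounds of the kind used in [1, Theorem 5]. Larger $l$ accounts for repeated requests, and $y>0$ accounts for conflicts between different files.

### B. Snake Storage + Peeling Policy

*1) Placement Phase.* The basic step is a *layered placement* of a set of at most $N$ files. It uses $t$ disjoint sets of caches, called layers, which store no other files. In Layer $l$ we select $N$ slots, at most $h_l$ from each cache, and call $h_l$ the *width* of the layer. Each layer stores one copy of every file in the set, using an independent, uniformly random injection into its selected slots.

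A small fraction of the caches is reserved for popular files. The other caches are sorted by increasing size and cut into bins of roughly equal memory. The remaining files to be stored are divided into $q$ groups, and the bins are dealt to the groups in snake order:
$$1,2,\dots,q,\quad q,\dots,2,1,\quad 1,2,\dots$$
Each group uses its first few bins as layers. Section IV-B specifies all the parameters.

*2) Delivery Phase.* Initially all files are *pending*. A cache is *private* to a pending file if it stores that file and no other pending file. While some pending File $i$ has at least $b_i$ private caches, we match its users to these caches and remove the file. A matched cache holds no pending file afterwards, so it is never matched again. The server sends the files that remain.

**Theorem 2.** Under Assumption 1, for every $\epsilon\in(0,1)$ there are $\theta_2,C>0$, depending only on $\beta,\rho,\epsilon$, such that for every profile the policy above has expected rate at most $C\,\Phi(\theta_2,1+\epsilon)$. In particular,
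$$\mathbb E[R^*]\le C\,\Phi(\theta_2,1+\epsilon).$$

**Remark 1.** The policy uses only the given memory. The two bounds can differ in order when a small change in the constants of (1) changes the order of $\Phi$. This happens, for example, for equal caches with $M=n$. We do not determine the rate at such critical points, and we do not distinguish $O(1)$ from $o(1)$.

### C. Exact Orders

Let $n=\Theta(m)$, and suppose that the caches form a fixed number of classes. Class $r$ has $\Theta(m^{\sigma_r})$ caches of equal size, and its total memory divided by $n$ tends to $\kappa_r\in(0,\infty]$. Put
$$\alpha_r=\frac{1-\sigma_r}{\beta-1},\qquad K(a)=\sum_{r:\,\alpha_r\le a}\kappa_r .$$
Call the system *non-critical* if, for all classes $r,r'$ (possibly equal), neither $\alpha_r+\alpha_{r'}$ nor $K(\alpha_r)+K(\alpha_{r'})$ is a positive even integer.

**Corollary 1.** For such a non-critical system satisfying Assumption 1,
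$$1+\mathbb E[R^*]=\Theta\big(1+m^{1-(\beta-1)D^*}\big),$$
where, with $\inf\emptyset=\infty$,
$$D^*=\inf\{l+y:\ l\in\{1,2,\dots\},\ y\in[0,1],\ K(l-y)+K(l+y)<2l\}.$$

For equal caches with $M/n$ tending to a non-integer $\kappa$, this gives $D^*=\lceil\kappa\rceil$. We next consider the rich and poor caches of [1].

**Corollary 2.** Under Assumption 1, let $n=\Theta(m)$. Let $\Theta(m^\sigma)$ rich caches have equal size, where $\sigma<1$, and let the other caches have a fixed size $k_0$. Suppose that $k_0m/n\to\kappa_0$ and $M/n\to\kappa\in(\kappa_0,\infty]$. Put $\alpha=(1-\sigma)/(\beta-1)$ and $L=\lceil\kappa_0\rceil$. If none of $\alpha,\kappa_0,\kappa,(\kappa_0+\kappa)/2$ is an integer, then Corollary 1 holds with
$$D^*=\begin{cases}L&\text{if }\alpha>L,\\ 2L-\alpha&\text{if }L-1<\alpha<L\text{ and }L<\kappa<2L-\kappa_0,\\ \lceil\kappa\rceil&\text{otherwise.}\end{cases}$$

In the first case the rich caches do not improve the order of the rate. In the third case the system is as good as a homogeneous one. Thus $m^{1-L(\beta-1)+\delta}$ rich caches suffice when $\kappa>2L-\kappa_0$, which improves the exponent $2-\beta$ of [1] for $L\ge2$. In the second case the exponent of the rate varies continuously with the number of rich caches.

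*Example 1.* Let $\beta=5/4$, $n=4m$ and $M\sim6m$.

- With equal caches, $\mathbb E[R^*]=\Theta(m^{1/2})$.
- With $\Theta(m^{4/5})$ rich caches and poor caches of size one, $\mathbb E[R^*]=\Theta(m^{7/10})$.

Both systems satisfy the hypothesis of [1, Theorem 4], which asserts rate $O(1)$. They also contradict [1, Corollary 3], which asserts that the two orders agree. Case 3 in the proof of that theorem budgets one copy of each unpopular file, although the policy stores $\lceil1+1/\delta\rceil$ copies. With $\rho=1$, the first system also contradicts Case 2 of [2, Corollary 2].

The next result shows where the comparison in [1] is valid. It allows any growth of $n$. Its condition on $k_1$ holds whenever the $\Omega(m^{2-\beta+\delta})$ largest caches have equal size.

**Corollary 3.** Under Assumption 1, let $1<\beta<2$ and $k_1=o(M/m^{2-\beta})$. Suppose that $M/n$ tends to a non-integer $\kappa\in(0,1)\cup(2,\infty)$. Then
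$$1+\mathbb E[R^*]=\Theta\big(1+n\lambda_n^{\lceil\kappa\rceil}\big).$$

*Example 2.* Let $1<\beta<2$ and $n=4m$. Take $\Theta(m^{\sigma_1})$ equal caches with total memory asymptotic to $n$, and $\Theta(m^{\sigma_2})$ caches of size $n$, where
$$\max\{0,3-2\beta\}<\sigma_2<2-\beta<\sigma_1<1.$$
All other caches have size one. Corollary 1 gives
$$\mathbb E[R^*]=\begin{cases}O(1)&\text{if }\sigma_1+\sigma_2>4-2\beta,\\ \Theta(m^{4-2\beta-\sigma_1})&\text{if }\sigma_1+\sigma_2<4-2\beta.\end{cases}$$
Here $M/n\to\infty$, and $K(l)>l$ for every integer $l\ge1$, so the tests with $y=0$ give no growing lower bound. The threshold depends on the *product* of the numbers of caches in two classes.

## IV. Proofs

Let $T=\lceil1/(\beta-1)\rceil+1$. For $x\ge m$ we have $\lambda_x\le x^{1-\beta}$ and $x\lambda_x\le m^{2-\beta}$. Hence a test of cost at least $1$ has $l+y\le T-1$ when $m\ge2$.

All costs and rates are at most $m$. In both theorems we may therefore assume that $m$ exceeds a constant depending on $\beta,\rho,\epsilon$.

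### A. Proof of Theorem 1

We use the negative association of multinomial counts $X_i$ [12] in the form
$$\mathbb P(X_i<l\text{ for all }i\in I)\le\prod_{i\in I}\mathbb P(X_i<l). \tag{2}$$
The positive constants $c_1,c_2,\dots$ below do not depend on $\theta_1$, which is chosen large in terms of them.

Fix a placement and a failed test $(x,l,y)$ of cost at least $1$. Write
$$\lambda=\lambda_x,\qquad h=\theta_1\lambda^{-(l-y)},\qquad h'=\theta_1\lambda^{-(l+y)}.$$
Call a cache *small* if its size is at most $h$, *large* if its size exceeds $h'$, and *medium* otherwise. Let $s$ be the number of caches that are not small, and $s'$ the number of large caches. Since $sh\le V(h)$ and $s'h'\le V(h')$, inequality (1) gives
$$s\le\frac{2T}{\theta_1}x\lambda^{l-y},\qquad s'\le\frac{2T}{\theta_1}x\lambda^{l+y}. \tag{3}$$

Consider one bit position, the same in every file. Let $u_i$ be the number of small caches that store this bit of File $i$, and $v_i$ the number of small or medium caches that store it. Let $Z$ be the number of files whose bit is sent by the server. The rate is the average of $Z$ over positions. If the bit of File $i$ is not sent, its $b_i$ users must be assigned distinct caches that store it.

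The average of $\sum_{i\le x}(u_i+v_i)$ over positions is at most $V(h)+V(h')<2(1-\epsilon)lx$. By Markov's inequality, this sum is at most $2(1-\epsilon/2)lx$ for at least a fraction $\epsilon/2$ of the positions. It suffices to show that $\mathbb E[Z]=\Omega(x\lambda^{l+y})$ for each such position.

For such a position, at least $\epsilon x/2$ files $i\le x$ have $u_i+v_i\le2l-1$. Each satisfies one of the three conditions below, so one condition holds for at least $\epsilon x/6$ files.

For $i\le x$ and $1\le r\le T$, any fixed set of $\lfloor\widetilde m/2\rfloor$ users requests File $i$ at least $r$ times with probability at least $c_1\lambda^r$. This follows from $p_i\ge p_x$, $\lambda\le1$ and the $r$-th binomial term for $p_x$.

**Case 1: $v_i\le l-1$.** A file of this kind with $b_i\ge l$ is counted in $Z$ or uses a large cache. Hence
$$\mathbb E[Z]\ge c_1\epsilon x\lambda^l/6-s'.$$
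By (3), this is at least $c_2x\lambda^{l+y}$ for large $\theta_1$.

**Case 2: $u_i\le l-2$.** Here $l\ge2$. A file of this kind with $b_i\ge l-1$ is counted in $Z$ or uses a cache that is not small. Hence
$$\mathbb E[Z]\ge c_1\epsilon x\lambda^{l-1}/6-s.$$
Since $y\le1$, this is again at least $c_2x\lambda^{l+y}$ for large $\theta_1$.

**Case 3: $u_i=l-1$ and $v_i=l$.** The bit of each such file lies in exactly one medium cache. Let $w=\lceil\lambda^{-(l-y)}\rceil\le2\lambda^{-(l-y)}$. Form as many disjoint *bundles* as possible, each consisting of $2w$ of these files with the same medium cache. By (3), for large $\theta_1$ the number of bundles is at least
$$\frac{\epsilon x}{12w}-s\ge\frac{\epsilon x}{24w}.$$

A bundle is *hit* if two of its files receive at least $l$ requests each. Neither file can be served by small caches alone, and at most one obtains the common medium cache. So every hit bundle contains a file that is counted in $Z$ or uses a large cache.

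Split a bundle into two halves, and associate the halves with disjoint sets of $\lfloor\widetilde m/2\rfloor$ users. By (2), a half contains a file requested at least $l$ times by its own users with probability at least $1-\exp(-c_1w\lambda^l)$. The two events are independent, and $w\lambda^l\le2$. The bundle is therefore hit with probability at least $c_3w^2\lambda^{2l}$. Consequently, for large $\theta_1$,
$$\mathbb E[Z]\ge\frac{c_3\epsilon}{24}xw\lambda^{2l}-s'\ge c_4x\lambda^{l+y}.\qquad\blacksquare$$

### B. Proof of Theorem 2

We first analyze one layered placement.

**Lemma 1.** Consider a layered placement of at most $N$ files, each with $\lambda_i\le\Lambda$, using widths $1\le h_1\le\dots\le h_t$. Let $Y$ be the number of these files left by peeling, and let $A=6^{t+1}$.

(a) If $h_lh_{l+1}\Lambda^{2l}\le(2A)^{-2}$ for $1\le l<t$, then
$$\mathbb E[Y]\le(2A)^2N\big(\Lambda^{t+1}+h_t\Lambda^{2t}\big)+2.$$

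(b) If $t\ge3$, all widths equal $h$, and both $h\Lambda$ and $N\Lambda^{t+1}$ are at most $1/(2A)$, then
$$\mathbb E[Y]=O\big(AN\Lambda^{t+1}+\sqrt{h/N}\big).$$

**Proof.** Call a set $S$ of files a *stopping set* if every $i\in S$ is stored on fewer than $b_i$ caches that hold no other member of $S$. The files left by peeling form a stopping set.

Fix $S$ of size $f\ge1$, and put $\phi=f/N$ and $z_l=\min\{1,\sqrt{h_l\phi}\}$. Let $E_l$ be the set of members of $S$ that share their cache in Layer $l$ with another member. We claim that, for every $E\subseteq S$,
$$\mathbb P(E_l=E)\le(3z_l)^{|E|}. \tag{4}$$
This is trivial if $2h_l\phi>1$. Otherwise, reveal the slots of the files in $E$ one at a time. If $E_l=E$, at least half of these files land in a cache that has already appeared. Each does so with conditional probability at most $fh_l/(N-f)\le2h_l\phi$. A union bound gives $2^{|E|}(2h_l\phi)^{|E|/2}$, which proves (4).

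Given $E_1,\dots,E_t$, let $r_i$ be the number of layers with $i\notin E_l$. Then $S$ is a stopping set only if $b_i\ge r_i+1$ for all $i\in S$. By a union bound over the users making these requests, this has probability at most $\prod_{i\in S}\Lambda^{r_i+1}$. The layers and the requests are independent, so summing over $E_1,\dots,E_t$ gives
$$\mathbb P(S\text{ is a stopping set})\le\Big(\Lambda\prod_{l=1}^t(\Lambda+3z_l)\Big)^f.$$
There are at most $(e/\phi)^f$ choices of $S$. Expanding the product and using $z_1\le\dots\le z_t$, we obtain
$$\mathbb P(Y=f)\le(A\mu/\phi)^f,\qquad \mu=\max_{0\le r\le t}\Lambda^{r+1}z_{r+1}\cdots z_t. \tag{5}$$

For (a), suppose that $\phi\ge(2A)^2(\Lambda^{t+1}+h_t\Lambda^{2t})$. The terms defining $\mu$ are bounded as follows:

- The term $r=t$ equals $\Lambda^{t+1}$.
- The term $r=t-1$ is at most $\Lambda^t\sqrt{h_t\phi}$.
- A term with $r\le t-2$ is at most $\Lambda^{r+1}\sqrt{h_{r+1}h_{r+2}}\,\phi$.

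Each is at most $\phi/(2A)$. So $\mathbb P(Y=f)\le2^{-f}$ for all such $f$, and (a) follows from $\sum_ff2^{-f}=2$.

For (b), write $z$ for the common value of the $z_l$. Then $\mu\le\max\{\Lambda^{t+1},\Lambda z^3\}$ and $z^3\le h\phi z$. Hence
$$A\mu/\phi\le\tfrac12\max\{2AN\Lambda^{t+1},z\},$$
and this maximum is at most $1$. By (5),
$$\mathbb P(Y=f)\le2^{-f}\big(2AN\Lambda^{t+1}+\sqrt{hf/N}\big).$$
Multiplying by $f$ and summing proves (b). $\blacksquare$

**Proof of Theorem 2.** Put $q=\lceil12/\epsilon\rceil$. We choose a large integer $B$, then a small $\theta=\theta_2$, and finally take $m$ large. All these choices depend only on $\beta,\rho,\epsilon$. Write $\Phi=\Phi(\theta,1+\epsilon)$. The profile passes every test of cost at least $2\Phi$.

**Step 1: Cutoff and reserves.** Let $\bar n$ be the largest integer $x\in[m,n]$ with $x\lambda_x\ge2\Phi$, or let $\bar n=m$ if there is none. Files beyond $\bar n$ are not stored. Since $\sum_{i\ge x}\lambda_i=O(x\lambda_x)$, they contribute $O(\Phi)$ to the expected rate.

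Let $\mathcal R_1,\mathcal R_2,\mathcal R_3$ consist of the caches whose indices are congruent to $0,-1,-2$ modulo $q$, respectively. Call the other caches *main*. Because the sizes are sorted, the following statements hold.

- The truncated memory of the main caches is at least $(1-3/q)V(h)$ for every $h$.
- Each reserve contains at least $|I|/q-1$ caches from any interval $I$ of indices.
- If all sizes in $I$ are at most $h$, each reserve has memory at least $q^{-1}\sum_{j\in I}k_j-h$ in $I$.

**Step 2: The most popular files.** Let $x_0=\lceil m^{(\beta+1)/(2\beta)}\rceil$. Choose a constant $i_0$ with $6\sum_{i>i_0}i^{-\beta}\le1/(2q)$. Files $i\le i_0$ are not stored. For $i_0<i\le x_0$, give File $i$ its own $\lceil6\lambda_i+\log_2m\rceil$ caches from $\mathcal R_3$. This needs at most $m/(2q)+o(m)$ caches, which are available.

The bound $\mathbb P(b_i\ge v)\le(e\lambda_i/v)^v$ shows that each of these files is sent with probability at most $1/m$. Files $i\le x_0$ therefore contribute $O(1)$.

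**Step 3: Files of intermediate popularity.** Consider the blocks of files $(x,2x]$, for $x=x_0,2x_0,4x_0,\dots$ with $x\le\bar n/B$. Blocks with $x\lambda_x<1$ are not stored, and together contribute $O(1)$.

For each other block, set $h(x)=\lceil\theta/\lambda_{Bx}\rceil$. Since $\lambda_{x_0}\le m^{-(\beta-1)/2}$, for large $m$ we have
$$\theta B^\beta\le h(x)\lambda_x\le2\theta B^\beta. \tag{6}$$
For small $\theta$, this gives $h(x)\le1/\lambda_x\le x$.

We also have $V(h(x))\ge Bx$. If $Bx\le m$, this follows from $V(1)=m$. Otherwise the test $(Bx,1,0)$ has cost at least $2\Phi$ and is passed. So each block can be assigned to one of two types:

(i) At least $Bx/(2h(x))$ caches have size at least $h(x)$.

(ii) The caches of size less than $h(x)$ have total memory at least $Bx/2$.

We give each block $2T$ layers, each with $x$ slots and width $h(x)$.

Process the blocks of type (i) in decreasing order of $x$. Each layer takes $\lceil x/h(x)\rceil$ unused caches of size at least $h(x)$ from $\mathcal R_1$. By (6), the total demand of the current and earlier blocks is at most $C'x/h(x)$ caches, where $C'$ depends only on $\beta$. The reserve contains at least $(B/(2q)-1)x/h(x)$ suitable caches. This suffices for large $B$.

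Process the blocks of type (ii) in increasing order of $x$. Each layer takes unused caches of size less than $h(x)$ from $\mathcal R_2$ until it has $x$ slots, and so consumes less than $2x$ memory. The total demand of the current and earlier blocks is at most $8Tx$. The reserve contains at least $(B/(2q)-1)x$ suitable memory. This also suffices for large $B$.

Apply Lemma 1(b) with $N=x$, $\Lambda=\lambda_x$ and $t=2T$. Its hypotheses follow from (6), for small $\theta$, and from $x\lambda_x^{2T+1}\le x_0/m=o(1)$. The stored blocks contribute
$$O\Big(\sum_x\big[x\lambda_x^{2T+1}+(x\lambda_x)^{-1/2}\big]\Big)=O(1),$$
because both sequences are geometric with terms at most $1$.

**Step 4: Bins for the remaining files.** Write $\lambda=\lambda_{\bar n}$. The remaining files have indices in $(\bar n/B,\bar n]$, so their means are at most $\Lambda=B^\beta\lambda$. If $\bar n\lambda<2\Phi$, we leave them unstored and the proof is complete. Otherwise define $D$ by
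$$\bar n\lambda^D=2\Phi,$$
so that $1\le D\le T-1$. Call $(l,y)$ *admissible* if $l\ge1$ is an integer, $y\in[0,1]$ and $l+y\le D$. The test $(\bar n,l,y)$ is then passed. Hence the truncated memory $V'$ of the main caches satisfies
$$V'\big(\theta\lambda^{-(l-y)}\big)+V'\big(\theta\lambda^{-(l+y)}\big)\ge2(1+\epsilon/2)l\bar n. \tag{7}$$

If the main memory exceeds $4T\bar n$, cap all main cache sizes at the least integer $h^*$ with $V'(h^*)\ge4T\bar n$. This preserves (7), whose right side is at most $4T\bar n$. Also $h^*\ge2$ and $V'(h^*)\le2V'(h^*-1)$. We may thus assume that the main memory is at most $8T\bar n$.

Let $U(h)$ be the total memory of the main caches of size at most $h$. With $\Gamma=32T/\epsilon$, we have $V'(h)\le U(\Gamma h)+\epsilon\bar n/4$. Setting $\tau=\Gamma\theta$, we obtain for admissible $(l,y)$
$$U\big(\tau\lambda^{-(l-y)}\big)+U\big(\tau\lambda^{-(l+y)}\big)\ge2(1+\epsilon/4)l\bar n. \tag{8}$$

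Let $N=\lceil\bar n/q\rceil$. Scan the main caches in increasing order of size, closing a bin as soon as it has at least $N$ slots. Let $H_p$ be the largest size in Bin $p$, with $H_p=\infty$ if fewer than $p$ bins are closed.

If $H_p>h$, the caches of size at most $h$ lie in the first $p$ bins, counting a possibly unfinished bin. They contribute at most $N+h$ to each. Therefore
$$H_p>h\quad\Longrightarrow\quad U(h)\le p(N+h). \tag{9}$$

**Step 5: The snake order.** Divide the remaining files into $q$ groups of at most $N$ files. Group $g$ is dealt the bins numbered
$$g,\quad 2q+1-g,\quad 2q+g,\quad 4q+1-g,\quad\dots$$
The $l$-th and $(l+1)$-th of these numbers add up to $2lq+1$.

Fix a group. Write $h_l=\tau\lambda^{-a_l}$ for the value of $H_p$ at its $l$-th bin, so that $a_1\le a_2\le\dots\le\infty$. We claim that, for admissible $(l,y)$,
$$a_l\le l-y\quad\text{or}\quad a_{l+1}\le l+y. \tag{10}$$
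Both arguments of $U$ in (8) are at most $\tau\lambda^{-D}\le\tau\bar n$. If (10) were false, (9) would bound the left side of (8) by
$$(2lq+1)(N+\tau\bar n)\le2l\bar n\Big(1+\frac{\epsilon}{24}\Big)\Big(1+\frac q{\bar n}+q\tau\Big).$$
For small $\theta$ and large $m$, this contradicts (8).

Let $d=\lfloor D\rfloor$. Taking $y=0$ in (10) gives $a_l\le l$ for $l\le d$. Letting $y$ decrease to $l-a_l$ gives, for $l\le d$,
$$l-a_l<\min\{1,D-l\}\quad\Longrightarrow\quad a_l+a_{l+1}\le2l. \tag{11}$$
For $l<d$, either (11) applies, or $a_l\le l-1$ and $a_{l+1}\le l+1$. So $a_l+a_{l+1}\le2l$ for all $l<d$. We now choose the number $t$ of layers.

- If $a_d\le2d-D$, take $t=d$.
- Otherwise (11) applies with $l=d$, and gives $a_{d+1}\le2d-a_d<D$. Take $t=d+1$.

In both cases $t\le T$, and
$$a_l+a_{l+1}\le2l\ \ (l<t),\qquad a_t\le2t-D,\qquad t+1>D.$$
In particular, the first $t$ bins of the group exist. Use them as its layers. For $l<t$ we have $h_lh_{l+1}\Lambda^{2l}\le\tau^2B^{2\beta T}$, so Lemma 1(a) applies for small $\theta$. The group contributes
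$$O\big(1+N\lambda^{t+1}+N\lambda^{2t-a_t}\big)=O(1+\bar n\lambda^D)=O(\Phi).$$

Different groups, blocks and files from Step 2 use disjoint caches. Adding their contributions gives expected rate $O(\Phi)$. Some outcome of the random placement achieves this bound. $\blacksquare$

### C. Proof of Corollary 1

Only tests with $l\le T$ matter. Since $n=\Theta(m)$, each has cost $\Theta(m^{1-(\beta-1)(l+y)})$.

By non-criticality, no sum of two values of $K$ is a positive even integer. Choose $\epsilon<1/2$ so that all these sums differ from each of $2,4,\dots,2T$ by more than $(2T+2)\epsilon$.

If Class $r$ has $m_r$ caches and memory $M_r$, it contributes $\min\{M_r,m_rh\}$ to $V(h)$. Take $h=\theta\lambda_x^{-a}$, where $\theta\in\{\theta_1,\theta_2\}$, $m\le x\le n$ and $0\le a\le T+1$. Then $m_rh/n=\Theta(m^{(\beta-1)(a-\alpha_r)})$. Hence there is $\xi=O(1/\log m)$ such that, for large $m$,
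$$\min\{K(a-\xi),4T\}-\epsilon\le V(h)/n\le K(a+\xi)+\epsilon.$$
This has two consequences.

- If $K(l-y+\xi)+K(l+y+\xi)<2l$, the test $(n,l,y)$ fails in Theorem 1.
- If $(x,l,y)$ fails in Theorem 2, then $K(l-y-\xi)+K(l+y-\xi)<2l$.

The step function $y\mapsto K(l-y)+K(l+y)$ jumps down at the points $l-\alpha_r$ and up at the points $\alpha_r-l$. By non-criticality, no downward jump coincides with an upward jump. No jump is at $0$ or $1$, except the one at $y=1$ when $l=1$ and $\alpha_r=0$. Apart from this exception, the shifts by $\pm\xi$ move each jump by $\xi$ and preserve the sequence of values on $[0,1]$.

The exception can create new failures only when $l=1$, $y\ge1-\xi$ and $K(2)<2$. In that case the pair $(l,y)=(2,0)$ already shows that $D^*\le2$.

Theorem 1 therefore gives the claimed lower bound with $D^*+\xi$ in place of $D^*$, and Theorem 2 gives the upper bound with $D^*-\xi$. Since $m^\xi=\Theta(1)$, the result follows. $\blacksquare$

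### D. Proof of Corollary 2

The system is non-critical, with $K(a)=\kappa_0$ for $0\le a<\alpha$ and $K(a)=\kappa$ for $a\ge\alpha$. The inequality defining $D^*$ has no solution with $l<L$. If $\alpha>L$, then $(L,0)$ is a solution.

Suppose that $\alpha<L$. For $l\ge L$, the sum $K(l-y)+K(l+y)$ equals $\kappa_0+\kappa$ when $l=L$ and $y>L-\alpha$, and equals $2\kappa$ otherwise. Comparing these values with $2l$ gives the other two cases. $\blacksquare$

### E. Proof of Corollary 3

Take $\epsilon$ small in terms of $\kappa$. Since $V\le M$, the test $(n,\lceil\kappa\rceil,0)$ fails in Theorem 1. This gives the lower bound.

For the upper bound, let $x\ge m$ and $h\ge\theta_2/\lambda_x$. Either $V(h)=M$, or $h<k_1$ and
$$V(h)\ge\frac{Mh}{k_1}\ge\frac{\theta_2Mx}{k_1m^{2-\beta}}=\omega(x).$$
Consider a test with $l\le T$ that fails in Theorem 2. For large $m$, the second term of (1) must equal $M$. Thus $x=\Theta(n)$ and the cost is $O(n\lambda_n^l)$. This settles the case $\kappa<1$.

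If $\kappa>2$, failure requires $l\ge2$. The first term of (1) then equals $M$ as well. So $M<(1+\epsilon)ln$, which forces $l\ge\lceil\kappa\rceil$. $\blacksquare$

## References

[1] K. S. Reddy, S. Moharir and N. Karamchandani, "Effects of storage heterogeneity in distributed cache systems," arXiv:1809.09877, 2018.

[2] S. Moharir and N. Karamchandani, "Content replication in large distributed caches," arXiv:1603.09153, 2016.

[3] K. S. Reddy, S. Moharir and N. Karamchandani, "Resource pooling in large-scale content delivery systems," arXiv:1802.03287, 2018.

[4] M. Leconte, M. Lelarge and L. Massoulié, "Bipartite graph structures for efficient balancing of heterogeneous loads," *Proc. ACM SIGMETRICS*, 2012.

[5] S. Wang, W. Li, X. Tian and H. Liu, "Coded caching with heterogenous cache sizes," arXiv:1504.01123, 2015.

[6] A. M. Ibrahim, A. A. Zewail and A. Yener, "Coded caching for heterogeneous systems: An optimization perspective," arXiv:1810.08187, 2018.

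[7] M. Dietzfelbinger, A. Goerdt, M. Mitzenmacher, A. Montanari, R. Pagh and M. Rink, "Tight thresholds for cuckoo hashing via XORSAT," arXiv:0912.0287, 2009.

[8] A. Z. Broder and A. R. Karlin, "Multilevel adaptive hashing," *Proc. ACM-SIAM SODA*, 1990.

[9] A. Kirsch, M. Mitzenmacher and U. Wieder, "More robust hashing: Cuckoo hashing with a stash," *SIAM J. Comput.*, vol. 39, 2009.

[10] M. Luby, M. Mitzenmacher, M. A. Shokrollahi and D. Spielman, "Efficient erasure correcting codes," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[11] C. Di, D. Proietti, I. E. Telatar, T. Richardson and R. Urbanke, "Finite-length analysis of low-density parity-check codes on the binary erasure channel," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[12] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Structures & Algorithms*, vol. 13, 1998.
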